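# The Value of Extra Cells in Maximum Likelihood Partitioning: Sharp Asymptotic Guarantees for Entropy and Gini Impurity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood partition groups observations $Y$ by their most probable label $X\in\{1,\dots,N\}$. It uses at most $N$ cells, and its guarantee for entropy impurity deteriorates as the data become cleaner. We ask what each further cell is worth. Let $R_{N,K}(h)$ be the worst ratio of the minimum entropy impurity with $K$ cells to the unquantized impurity $H(X|Y)$, over all instances with $H(X|Y)\ge h$. Put $L=\ln(1/h)$ and $K=mN+r$, where $m\ge1$ and $0\le r<N$. For fixed $N,K$ and $h\to0$, we prove

$$R_{N,K}(h)\sim\begin{cases}\big(\gamma_{N,m}L/(m-1)!\big)^{1/m},& r=0,\\[2pt] (1-r/N)\big(L/((m-1)!\ln L)\big)^{1/m},& r\ge1.\end{cases}$$

The constant $\gamma_{N,m}>0$ is the value of a coupling problem, which we solve for $m=1$ and for $N=2$. For fixed $N$ and $C>1$, a factor $C$ requires, and is achieved with, $(1+o(1))N\ln\ln(1/h)/\xi$ cells, where $(e^\xi-1)/\xi=C$. For the Gini index, the corresponding worst ratio tends to $1+1/(4t-2)$ when $N\to\infty$ and $N^t\ll K\ll N^{t+1}$ for a fixed integer $t\ge1$.

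**Index Terms:** Partition, quantization, impurity, equivocation, Fano's inequality, Gini index.

## I. Introduction

A classifier or a receiver often has to summarize its observation $Y$ by one of $K$ symbols. The summary $Z$ partitions the $M$ possible observations into $K$ cells. Its quality is measured by the impurity that remains about a label $X$ with $N$ values. The usual measures are the conditional entropy $H(X|Z)$ and the Gini index.

Much of the literature concerns computing the best partition. Chou [2] and Burshtein *et al.* [3] described the structure of optimal partitions, and Kurkoski and Yagi [4] computed them for $N=2$. For entropy, Cicalese *et al.* [5] gave an $O(\log^2\min\{N,K\})$-approximation, and Cicalese and Laber [6] proved APX-hardness. These results for entropy leave open how far the best partition can be from the unquantized data.

Nguyen, Le and Nguyen [1] analyzed the maximum likelihood partition through its probability $e^{\max}$ of a correct decision. For $K\ge N$, their lower bound also applies to the unquantized impurity. Their analysis therefore shows that $N$ cells lose at most a factor $2$ for the Gini index. For entropy, their factor grows like $\ln(1/(1-e^{\max}))$ as $e^{\max}\to1$. The other $K-N$ cells are left empty. The greedy-splitting algorithm of [1] fills them, but no better factor is proved for it. This raises our question: *how much can the extra $K-N$ cells improve the guarantee?*

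The case $K=N$ is essentially classical. Fano's inequality and the Hellman–Raviv inequality [7] give a factor $(1+o(1))L/(2\ln2)$, where $L=\ln(1/h)$ and $h=H(X|Y)\to0$. An erasure channel attains it; see [10, Proposition 6] for $N=2$.

For larger $K$, the best general bounds we know are additive. Kartowsky and Tal [8] proved that the loss is $O(K^{-2/(N-1)})$, matching a lower bound of Tal [9]. This certifies a constant factor only when $K$ is of order $h^{-(N-1)/2}$. The closest multiplicative result is that of Bhatt, Nazer, Ordentlich and Polyanskiy [10], who studied the opposite regime of very noisy data. For binary $X$, they showed that $\Theta(\log(1/I(X;Y)))$ cells are necessary and sufficient, in the worst case, to keep a fixed fraction of $I(X;Y)$. When $H(X|Y)$ is small, keeping such a fraction does not control $H(X|Z)/H(X|Y)$.

This paper makes four contributions.

- For fixed $K\ge N$ and $h\to0$, we determine the worst-case entropy ratio, including its leading constant (Theorems 5 and 6). The exponent of $L$ is $1/\lfloor K/N\rfloor$. The first cell after a multiple of $N$ gains a power of $\ln L$, and the next $N-2$ cells gain only constant factors.
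- For fixed $N$ and $h\to0$, we determine the number of cells needed for any constant factor greater than one, again with its leading constant (Theorem 7). It grows like $N\ln\ln(1/h)$, doubly exponentially less than the additive bounds require.
- We give an $O(NM)$-time algorithm with factor $L^{1/\lfloor K/N\rfloor}+\ln N+2$, valid whenever $K\ge N$, $H(X|Y)\ge h$ and $h\le1/e$ (Theorem 2). Greedy splitting can still lose a factor $\Omega(L)$ with order $L/\ln L$ cells (Theorem 3).
- For the Gini index and $N\to\infty$, we show that the worst ratio tends to $3/2,\ 7/6,\ 11/10,\dots$ when $K$ lies well between successive powers of $N$ (Theorem 8).

Several ingredients come from earlier work. Refining a maximum likelihood cell along one coordinate appears in [1] and [5], and multiplicative guarantees from threshold quantizers appear in [10]. Randomly shifted geometric thresholds are standard in online bidding [11]. One of our cells acts as an erasure in the sense of Forney [12]. Keeping and rounding the largest entries of a posterior is used in [13].

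Section II formulates the problem. Section III gives the basic algorithm, and Section IV gives the lower bound and the main theorems. Section V constructs the quantizers that attain the sharp constants. Section VI concludes. The remaining proofs are in the Appendix.

## II. Problem Formulation

### A. The worst-case ratio

All logarithms are natural. An *instance* is a joint distribution of $X\in\{1,\dots,N\}$, $N\ge2$, and a variable $Y$ with any finite number $M$ of values. The posterior $P=p(\cdot|Y)$ is a random point of the probability simplex $\Delta$. Every finitely supported law on $\Delta$ arises from an instance.

Let $H_K$ be the minimum of $H(X|Q(Y))$ over quantizers $Q$ with at most $K$ values. Then $H_K\ge H(X|Y)=\mathbb E H(P)$. For $0<h\le1/e$, define

$$R_{N,K}(h)=\sup\Big\{\frac{H_K}{H(X|Y)}:\ H(X|Y)\ge h\Big\}.\tag{1}$$

This ratio is finite, at least $1$, and non-increasing in $K$. We often abbreviate it to $R$. Throughout, $K\ge N$ and

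$$L=\ln(1/h),\qquad K=mN+r\ \ (0\le r<N),\qquad a=1+\ln N,\qquad \psi(\xi)=\frac{e^\xi-1}{\xi}.$$

### B. Codebooks

Let $c(p,q)=\sum_ip_i\ln(1/q_i)$. If each cell $z$ is given a codeword $q_z\in\Delta$, Gibbs' inequality yields

$$H(X|Z)\le\mathbb E\,c(P,q_Z),\tag{2}$$

with equality when $q_z$ is the posterior of the cell. A *codebook* $\mathcal C$ is a list of at most $K$ codewords. Writing $c(p,\mathcal C)=\min_{q\in\mathcal C}c(p,q)$, we obtain the standard formula [2]

$$H_K=\min_{\mathcal C}\mathbb E\,c(P,\mathcal C).\tag{3}$$

**Theorem 1 (Duality).**

(a) If a random codebook satisfies $\mathbb E\,c(p,\mathcal C)\le bH(p)+h'$ for all $p\in\Delta$, where $h'\ge0$, then $R\le b+h'/h$.

(b) There is a random codebook of $K$ codewords, all with positive entries, such that

$$\mathbb E\,c(p,\mathcal C)\le R\,(H(p)+2h)\quad\text{for all }p\in\Delta.\tag{4}$$

*Proof.* Part (a) follows by averaging over $P$ and using (3). Part (b) is proved in Appendix A. ∎

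## III. Reliability Quantization Algorithm

### A. Upper bound

The *label* $i(p)$ of $p\in\Delta$ is the least index of a largest entry. The *error* and *reliability* of $p$ are

$$\delta=1-p_{i(p)},\qquad s=\min\{L,\ln(1/\delta)\}\in(0,L].$$

We have $H(p)\ge-\ln(1-\delta)\ge\delta$. Every entry other than $p_{i(p)}$ is at most $\delta$, so also $H(p)\ge\delta\ln(1/\delta)$. Hence

$$H(p)\ge\delta\max\{1,s\},\qquad\text{and}\qquad H(p)\ge e^{-\sigma}\ \text{ if }s<\sigma\le L.\tag{5}$$

For $d\ge0$, let $q(i,d)$ be the codeword with entries proportional to $1$ at $i$ and to $e^{-d}/N$ elsewhere. Direct computation gives

$$c(p,q(i,d))\le(1-p_i)(d+\ln N)+e^{-d}.\tag{6}$$

If $d\ge s$, then $e^{-d}\le\delta+h$, and therefore

$$c\big(p,q(i(p),d)\big)\le\delta(d+a)+h.\tag{7}$$

Thus it suffices to keep the label and round the reliability upward.

### B. Algorithm

**Algorithm 1 (Reliability quantization).**

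*Input:* an instance, $K\ge N$, and $0<h\le\min\{H(X|Y),1/e\}$.

1. For each observation, compute the label $i$ and reliability $s$ of its posterior.
2. Find the least $j\in\{1,\dots,m\}$ with $L^{j/m}\ge s$.
3. Assign the observation to cell $(i,j)$.

**Time complexity.** The algorithm uses $O(NM)$ arithmetic operations, roundings and logarithms.

**Theorem 2 (Upper bound).** Algorithm 1 gives

$$H(X|Z)\le(L^{1/m}+\ln N+2)\,H(X|Y).$$

In particular, $R\le L^{1/m}+\ln N+2$.

*Proof.* Give cell $(i,j)$ the codeword $q(i,L^{j/m})$. The choice of $j$ ensures $L^{j/m}\le L^{1/m}\max\{1,s\}$. By (5) and (7), the cost of $p$ is at most $(L^{1/m}+a)H(p)+h$. Now apply (2) and $h\le H(X|Y)$. ∎

**Remark 1.** A term of order $\ln N$ is necessary when $K$ is polynomial in $N$. Let $Y$ consist of $k\ge2$ independent uniform labels, and let $X$ be the one at an independent uniform position $J$. For large $N$ we have $1/e\le H(X|Y)\le\ln k$, whereas

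$$H(X|Z)\ge H(X|Z,J)\ge H(Y|Z)/k\ge\ln N-(\ln K)/k.$$

Greedy splitting [1, Algorithm 2] also starts from the maximum likelihood partition. It then repeats the following step $K-N$ times. It takes the cell of largest weighted impurity, and splits it according to whether the posterior of the cell's most probable label exceeds its mean over the cell.

**Theorem 3 (Greedy splitting).** There are instances with $N=2$ and $h=H(X|Y)\to0$ on which greedy splitting has impurity $\Omega(Lh)$, uniformly for $2\le K\le L/(7\ln L)$.

*Proof.* See Appendix E. ∎

On the same instances, Algorithm 1 has impurity $O(h)$ with only $2\lceil\ln L\rceil$ cells.

## IV. Sharp Analysis for Entropy and Gini Index

### A. Lower bound

Fix the random codebook of Theorem 1(b). The *depth* of a codeword is $d(q)=-\ln(1-q_{i(q)})>0$. For any $i$, the inequalities $\ln(1/q_i)\ge1-q_i$ and $q_j\le1-q_i$ for $j\ne i$ give

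$$c(p,q)\ge p_i(1-q_i)+(1-p_i)\ln\frac1{1-q_i}.\tag{8}$$

For $0<s\le L$, let $p^{i,s}$ put mass $1-e^{-s}$ on $i$ and mass $e^{-s}$ on one other index. Its entropy is at most $(s+1)e^{-s}$, so (4) gives

$$e^s\,\mathbb E\,c(p^{i,s},\mathcal C)\le R(s+3).\tag{9}$$

If $i(q)\ne i$, then $q_i\le1/2$. Hence (8) gives

$$e^sc(p^{i,s},q)\ge\begin{cases}(e^s-1)/2,&i(q)\ne i,\\ (e^s-1)e^{-d(q)}+d(q),&i(q)=i.\end{cases}\tag{10}$$

Put $\tau=\ln(2L+1)+3$ and

$$D_i(x)=\min\big(\{L\}\cup\{d(q):q\in\mathcal C,\ i(q)=i,\ d(q)>x\}\big).$$

**Lemma 1.** For every $i$ and $x\ge0$, we have $\mathbb E D_i(x)\le R(x+\tau)$.

*Proof.* Take $s=x+\ln(2L+1)$. If $s>L$, the claim follows from $D_i(x)\le L$ and $R\ge1$.

Otherwise, (10) is at least $L$ for codewords of another label and for codewords of label $i$ with depth at most $x$. It is at least $d(q)$ for the remaining codewords. Thus $e^sc(p^{i,s},\mathcal C)\ge D_i(x)$, and (9) applies. ∎

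**Theorem 4 (Lower bound).** If $\Lambda=\ln(L/\tau)>0$, then

$$R\ge\frac{\Lambda}{\Lambda+1}\,\psi\Big(\frac{N\Lambda}{K+N}\Big).$$

*Proof.* The depths of label $i$ cut $[\tau,L]$ into intervals. On such an interval $(\alpha,\beta)$ we have $D_i(x)=\beta$, so $\int_\alpha^\beta D_i(x)x^{-2}dx=\beta/\alpha-1$.

Over all labels there are at most $K+N$ intervals, and their logarithmic lengths sum to $N\Lambda$. Pad the list with intervals of length zero. Convexity of the exponential gives

$$\sum_i\int_\tau^L\frac{D_i(x)}{x^2}\,dx\ge(K+N)\big(e^{N\Lambda/(K+N)}-1\big).$$

By Lemma 1, the left side has expectation at most $NR(\Lambda+1)$. ∎

### B. Entropy impurity

Define

$$\gamma_{N,m}=\inf_U\ \sup_{p:\,H(p)>0}\ \frac{\mathbb E\min_i(1-p_i)U_i^{m-1}}{H(p)}.\tag{11}$$

The infimum is over all joint laws of $U=(U_1,\dots,U_N)$ whose marginals are uniform on $[0,1]$.

**Theorem 5 (The value of each cell).** Fix $N\ge2$ and $K=mN+r\ge N$. As $h\to0$,

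$$R_{N,K}(h)\sim\begin{cases}\Big(\dfrac{\gamma_{N,m}\,L}{(m-1)!}\Big)^{1/m},&r=0,\\[10pt]\Big(1-\dfrac rN\Big)\Big(\dfrac{L}{(m-1)!\,\ln L}\Big)^{1/m},&1\le r<N.\end{cases}$$

*Proof.* The upper bounds are proved in Sections V-B and V-C, and the lower bounds in Appendix B. ∎

Write $H_b$ for the binary entropy function.

**Theorem 6 (The constants).** We have $0<\gamma_{N,m}\le1/m$ and $\gamma_{N,1}=1/(2\ln2)$. For $m\ge2$ and $n=m-1$,

$$\gamma_{2,m}=\frac1m\sup_{0<\delta<1}\frac{\big(\delta^{-1/n}+(1-\delta)^{-1/n}\big)^{-n}}{H_b(\delta)}.$$

In particular, $\gamma_{2,2}=1/(8\ln2)$. For fixed $m\ge2$ and $N\to\infty$, we have $\gamma_{N,m}\sim1/(m(m-1)\ln N)$.

*Proof.* See Appendix C. ∎

For binary labels, the first cases are as follows.

| $K$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $R_{2,K}(h)\sim$ | $\dfrac{L}{2\ln2}$ | $\dfrac{L}{2\ln L}$ | $\sqrt{\dfrac{L}{8\ln2}}$ | $\dfrac12\sqrt{\dfrac{L}{\ln L}}$ |

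**Remark 2.** The entry for $K=3$ is attained by a simple symmetric channel. It has two noiseless outputs, and two outputs of error $1/L$ and total probability $w\sim hL/\ln L$. Some pair of outputs must be merged. Merging the noisy pair gives impurity $w\ln2$. The best choice merges a noisy output with the noiseless output of the same label, and gives $(1+o(1))w/2$.

**Theorem 7 (Cells needed for a constant factor).** Fix $N\ge2$ and let $h\to0$. If $K=K(h)$ satisfies $(N\ln L)/K\to\xi\in(0,\infty)$, then $R_{N,K}(h)\to\psi(\xi)$. Consequently, for fixed $C>1$, the least $K$ with $R_{N,K}(h)\le C$ is

$$(1+o(1))\,\frac{N\ln\ln(1/h)}{\psi^{-1}(C)}.$$

*Proof.* Since $\Lambda\sim\ln L$, Theorem 4 gives the lower limit. Section V-D gives the upper limit. The last statement follows because $R$ is non-increasing in $K$ and $\psi$ increases strictly from $1$ to $\infty$. ∎

### C. Gini index

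Let $G(p)=1-\|p\|_2^2$. The Gini impurity of a quantizer is $I_Q=\mathbb E\,G(p(\cdot|Z))$. Let $G_{N,K}$ be the supremum of $\min_QI_Q/\mathbb EG(P)$ over instances with $\mathbb EG(P)>0$. The analyses in [1] and [5] give $G_{N,N}\le2$. Small impurity is therefore no obstacle here, and we consider large alphabets instead.

**Theorem 8 (Gini index).** Fix an integer $t\ge1$.

(a) Let $N\ge t$, let $g\ge1$ be an integer, and let $K\ge\binom Nt(g+1)^t$. Keep the $t$ largest entries of each posterior, round them to the nearest multiples of $1/g$, and group equal results. This quantizer satisfies

$$I_Q\le\Big(1+\frac1{4t-2}+\frac1g\Big)\mathbb EG(P).$$

(b) If $N\to\infty$, $K/N^t\to\infty$ and $K/N^{t+1}\to0$, then $G_{N,K}\to1+1/(4t-2)$.

*Proof.* See Appendix D. ∎

## V. Enhanced Algorithms

Algorithm 1 has the right exponent but does not attain the sharp asymptotics. We attain them with random codebooks that depend on the instance only through $N$ and $h$. Once a codebook is drawn, each observation goes to its cheapest codeword, in $O(KNM)$ time overall. In Sections V-B to V-D, $h$ is sufficiently small.

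### A. Random thresholds

Fix $0<\varepsilon\le1$ and $\rho\ge2$, and put

$$d_j(v)=\frac{L\,(v/\rho)^{j-1}}{(j-1)!},\qquad j=1,\dots,m.$$

A *ladder* for label $i$ with parameter $\rho$ consists of the $m$ codewords $q(i,d_j(V))$, where $V$ is uniform on $[\varepsilon,1+\varepsilon]$. Let $C_\varepsilon=(1+1/\varepsilon)^m$.

**Lemma 2.** Suppose that $\mathcal C$ contains such a ladder and that $\rho^m\sigma\ge(1+\varepsilon)^mL/m!$. Then every $p$ with label $i$ and reliability $s\ge\sigma$ satisfies

$$\mathbb E\,c(p,\mathcal C)\le(\rho+C_\varepsilon+a)H(p)+h.$$

*Proof.* Let $D$ be the smallest $d_j(V)$ that is at least $s$. It exists because $d_1=L$. By (5) and (7), it suffices to prove $\mathbb ED\le(\rho+C_\varepsilon)s$.

Let $j$ be the largest index with $d_j(\varepsilon)\ge s$. Then $D\le d_j(V)$ always. If $j=m$, then

$$\mathbb ED\le\frac{(1+\varepsilon)^mL}{m!\,\rho^{m-1}}\le\rho\sigma\le\rho s.$$

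If $j<m$, define $v>0$ by $d_{j+1}(v)=s$. On the event $V\ge v$ we have

$$D\le d_{j+1}(1+\varepsilon)\le C_\varepsilon d_{j+1}(\varepsilon)\le C_\varepsilon s.$$

The event $V<v$ contributes at most $\int_0^vd_j(u)\,du=\rho\,d_{j+1}(v)=\rho s$ to $\mathbb ED$. ∎

### B. Handling the case $1\le r<N$

Put $T=\ln^2L$ and $\sigma=(\ln L)/m-4\ln\ln L$. Define

$$\rho_0=(1+\varepsilon)\Big(\frac{L}{m!\,\sigma}\Big)^{1/m},\qquad\rho_1=(1+\varepsilon)\Big(\frac{L}{m!\,T}\Big)^{1/m}.$$

The quantities $\rho_1$, $T$ and $(T+a)e^\sigma\sim L^{1/m}/\ln^2L$ are all $o(\rho_0)$.

Choose a uniformly random set $S$ of $r$ labels. Each label outside $S$ receives a ladder with parameter $\rho_0$. Each $i\in S$ receives a ladder with parameter $\rho_1$ and the extra codeword $q(i,T)$. This uses $K$ codewords.

Condition on $S$, and consider $p$ with label $i$ and reliability $s$. Its expected cost is at most $bH(p)+h$, with $b$ as follows.

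- If $i\in S$ and $s\ge T$, Lemma 2 gives $b=\rho_1+C_\varepsilon+a$.
- If $i\in S$ and $s<T$, then (5) and (7) give $b=T+a$.
- If $i\notin S$ and $s\ge\sigma$, Lemma 2 gives $b=\rho_0+C_\varepsilon+a$.
- If $i\notin S$ and $s<\sigma$, use $q(i',T)$ for any $i'\in S$. By (6) its cost is at most $T+a$, so (5) gives $b=(T+a)e^\sigma$.

Only the third case is of order $\rho_0$, and $\Pr(i\notin S)=1-r/N$. Theorem 1(a) gives $R\le(1-r/N+o(1))\rho_0$. Letting $h\to0$ and then $\varepsilon\to0$ proves the upper bound of Theorem 5 for $r\ge1$.

**Remark 3.** An extra codeword does two jobs. It makes the cost of its own label negligible, which produces the factor $1-r/N$. It also serves as an erasure for every other label, which produces the factor $(\ln L)^{-1/m}$. One codeword is enough for the second job.

### C. Handling the case $r=0$

Fix $\gamma>\gamma_{N,m}$, and choose $U$ for which the supremum in (11) is at most $\gamma$. Give every label $i$ a ladder with $V_i=U_i+\varepsilon$ and $\rho^m=\gamma L/(m-1)!$. Put $\sigma=2^m/(m\gamma)$, which depends on neither $h$ nor $\varepsilon$. Lemma 2 covers every $p$ with $s\ge\sigma$.

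For $s<\sigma$, use the last codeword of every ladder. We have

$$d_m(V_i)=\frac\rho\gamma V_i^{m-1}\le\frac\rho\gamma(U_i^{m-1}+\varepsilon'),\qquad\varepsilon'=(1+\varepsilon)^{m-1}-1.$$

By (6), (11) and (5),

$$\mathbb E\,c(p,\mathcal C)\le\rho H(p)+\frac{\rho\varepsilon'}\gamma+a\le\Big(\rho+\Big(\frac{\rho\varepsilon'}\gamma+a\Big)e^\sigma\Big)H(p).$$

Theorem 1(a) gives $\limsup_{h\to0} R/\rho\le1+\varepsilon'e^\sigma/\gamma$. Letting $\varepsilon\to0$ and then $\gamma\downarrow\gamma_{N,m}$ proves the upper bound of Theorem 5 for $r=0$.

### D. Handling a growing number of cells

Fix $\xi'>\xi$ and $\sigma\ge1$. Use the definitions of Section III with $h/\sigma$ in place of $h$, so that $L$ becomes $L'=L+\ln\sigma$. For $V$ uniform on $[0,1)$, take the codewords

$$q\big(i,e^{\xi'(j+V)}\big),\qquad 1\le i\le N,\quad0\le j\le\lceil(\ln L')/\xi'\rceil.$$

For $\sigma\le s\le L'$, the least number $e^{\xi'(j+V)}$ that is at least $s$ has the same law as $se^{\xi'V}$. Its mean is $s\psi(\xi')$. By (5) and (7),

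$$\mathbb E\,c(p,\mathcal C)\le(\psi(\xi')+a/\sigma)H(p)+h/\sigma.\tag{12}$$

Every $p$ has a codeword $q$ with positive entries such that $c(p,q)<H(p)+e^{-\sigma}/\sigma$. This inequality persists in a neighborhood of $p$. By compactness, finitely many codewords, independent of $h$, serve all of $\Delta$ in this way. Add them to the codebook. By (5), inequality (12) now holds for $s<\sigma$ as well.

The codebook has $(1+o(1))N(\ln L)/\xi'\le K$ codewords. Theorem 1(a) gives $\limsup R\le\psi(\xi')+(a+1)/\sigma$. Letting $\sigma\to\infty$ and $\xi'\downarrow\xi$ completes the proof of Theorem 7.

## VI. Conclusion

For fixed $N$ and $K\ge N$ and vanishing equivocation, the worst-case entropy ratio is $L^{1/\lfloor K/N\rfloor+o(1)}$, and Theorem 5 gives the effect of each individual cell. For fixed $N$, order $\ln\ln(1/h)$ cells per label are necessary and sufficient for a bounded ratio. For the Gini index on large alphabets, the limiting ratio is constant between successive powers of $N$. We have not found a closed form for $\gamma_{N,m}$ when $N\ge3$ and $m\ge2$. In those cases the constant is determined by (11).

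## Appendix

### A. Proof of Theorem 1(b)

Let $\Phi_\lambda(p)=(1-\lambda)p+\lambda(1/N,\dots,1/N)$. By concavity, $H(\Phi_\lambda(p))\ge H(p)$.

We first show that every instance satisfies $H_K\le R\max\{H(X|Y),h\}$. If $H(X|Y)\ge h$, this is (1). Otherwise, apply $\Phi_\lambda$ to every posterior, choosing $\lambda$ by continuity so that the new conditional entropy is $h$. The posterior of each cell is transformed by the same map. Hence $H_K$ does not decrease, and its new value is at most $Rh$.

Now choose $\lambda$ with $-\ln(1-\lambda)=h$. Replacing a codeword $q$ by $\Phi_\lambda(q)$ increases its cost by at most $h$. The function

$$F(p,\mathcal C)=c(p,\mathcal C)-RH(p)$$

is continuous on the compact set $\Delta\times\Phi_\lambda(\Delta)^K$. By (3), every finitely supported law of $P$ satisfies

$$\min_{\mathcal C}\mathbb EF(P,\mathcal C)\le Rh+h\le2Rh.$$

Uniform continuity extends this to every Borel law.

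A zero-sum game with a continuous payoff on compact metric spaces has a value and optimal mixed strategies [14]. An optimal mixed strategy of the codebook player satisfies (4). ∎

### B. Lower bounds in Theorem 5

We use the codebook of Section IV-A. All limits are taken as $h\to0$. By Theorem 2, $R=O(L^{1/m})$.

Let $B_{i,j}$ be the $j$-th largest depth among codewords of label $i$, counted with multiplicity and truncated at $L$. Set $B_{i,j}=0$ if there are fewer than $j$ such codewords. Let

$$\beta_{i,j}(u)=\inf\{x:\Pr(B_{i,j}\le x)\ge u\},\qquad 0<u<1,$$

be its quantile function. We use two standard facts about a nonnegative variable $B$ with quantile function $\beta$. First, $\Pr(B\le\beta(u))\ge u$. Second, $\mathbb E[B\mathbf 1_A]\ge\int_0^{\Pr(A)}\beta$ for every event $A$.

**Step 1: the depths cannot be much smaller than those of a ladder.** We claim that, for $1\le j\le m$ and $0<u<1$,

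$$\liminf\frac{R^{j-1}\beta_{i,j}(u)}{L}\ge\frac{u^{j-1}}{(j-1)!}.\tag{13}$$

For $j=1$, fix $0<\varepsilon<1$. If $B_{i,1}\le(1-\varepsilon)L$ and $h$ is small, then every codeword has $1-q_i\ge h^{1-\varepsilon}$. Apply (4) and (8) to the point mass at $i$. They show that this event has probability at most $2Rh^\varepsilon\to0$. This proves (13) for $j=1$.

Let $j\ge2$. The event $B_{i,j}\le x$ implies $D_i(x)\ge B_{i,j-1}$. Indeed, if $x\ge L$ then $D_i(x)=L$. If $x<L$, every depth of label $i$ that exceeds $x$ is among the $j-1$ largest. Taking $x=\beta_{i,j}(u)$ in Lemma 1 therefore gives

$$\int_0^u\beta_{i,j-1}(v)\,dv\le R\,(\beta_{i,j}(u)+\tau).$$

Multiply by $R^{j-2}/L$. The term $\tau R^{j-1}/L$ is $O(L^{-1/m}\ln L)$ and tends to zero. Fatou's lemma and induction prove (13).

Put $W=L/R^{m-1}\le L$. By (13) and bounded convergence, for every $i$,

$$\int_0^1\Big(\frac{u^{m-1}}{(m-1)!}-\frac{\beta_{i,m}(u)}W\Big)_+du\to0.\tag{14}$$

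Moreover, (13) implies $\Pr(B_{i,m}=0)\to0$. Thus, with probability $1-o(1)$, every label has at least $m$ codewords. On that event, at least $N-r$ labels have exactly $m$.

**Step 2: the case $r\ge1$.** Let $\theta=1-r/N$. By Step 1, there is a label $i$, possibly depending on $h$, that has exactly $m$ codewords with probability at least $\theta-o(1)$.

Take $s=\ln(2W+1)$, which is at most $L$ for small $h$. When label $i$ has exactly $m$ codewords, (10) gives

$$e^sc(p^{i,s},\mathcal C)\ge\min\{W,B_{i,m}\}.$$

By (9), (14) and $u^{m-1}/(m-1)!\le1$,

$$R(s+3)\ge\int_0^{\theta-o(1)}\min\{W,\beta_{i,m}(u)\}\,du\ge(1-o(1))\frac{W\theta^m}{m!}.$$

Equivalently,

$$R^m\big(\ln(2W+1)+3\big)\ge(1-o(1))\frac{\theta^mL}{m!}.\tag{15}$$

Since $W\le L$, this first gives $R=\Omega((L/\ln L)^{1/m})$. Hence $W\le L^{1/m+o(1)}$, and $\ln(2W+1)+3\le(1+o(1))(\ln L)/m$. Substituting in (15) yields

$$R^m\ge(1-o(1))\frac{\theta^mL}{(m-1)!\,\ln L}.$$

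**Step 3: the case $r=0$.** For every $p$,

$$c(p,\mathcal C)\ge\min_i(1-p_i)B_{i,m}.\tag{16}$$

If some label has fewer than $m$ codewords, the right side is zero. Otherwise each label has exactly $m$, and (16) follows from (8).

On an extended probability space, write $B_{i,m}=\beta_{i,m}(U_i)$ with each $U_i$ uniform on $[0,1]$. Choose a sequence $h\to0$ along which $R^m/L$ tends to its lower limit $\ell$ and $U$ converges in law to some $U^*$. This is possible because $[0,1]^N$ is compact. The marginals of $U^*$ are uniform.

Since $R/W=R^m/L$, relations (4), (14) and (16) give, for each fixed $p$,

$$\frac{R^m}L\,(H(p)+2h)\ge\frac{\mathbb E\min_i(1-p_i)U_i^{m-1}}{(m-1)!}-o(1).$$

In the limit,

$$\ell\,(m-1)!\,H(p)\ge\mathbb E\min_i(1-p_i)(U_i^*)^{m-1}\quad\text{for all }p.$$

By (11), $\ell\ge\gamma_{N,m}/(m-1)!$. ∎

### C. Proof of Theorem 6

The numerator in (11) is at most $\delta\,\mathbb EU_{i(p)}^{m-1}=\delta/m$. Hence (5) gives $\gamma_{N,m}\le1/m$.

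For $m=1$, the numerator equals $\delta$. The Hellman–Raviv inequality [7] states that $H(p)\ge(2\ln2)\delta$, and equality holds at $(1/2,1/2,0,\dots,0)$. This gives $\gamma_{N,1}$.

Let $n=m-1\ge1$ and $H(p)>0$. Put $S(p)=\sum_i(1-p_i)^{-1/n}$. For every coupling, the union bound gives

$$\Pr\big(\min_i(1-p_i)U_i^n\le x\big)\le x^{1/n}S(p).$$

Integrating the complementary probability over $0\le x\le S(p)^{-n}$ yields

$$\mathbb E\min_i(1-p_i)U_i^n\ge\frac{S(p)^{-n}}m.\tag{17}$$

In particular, $\gamma_{N,m}>0$.

For $N=2$, take $U_2=1-U_1$. The two events in the union bound are then disjoint whenever $x<S(p)^{-n}$. Thus (17) is an equality for all $p$ simultaneously, which gives the formula for $\gamma_{2,m}$.

For $m=2$, that formula reads $\frac12\sup_\delta\delta(1-\delta)/H_b(\delta)$. With $x=1-2\delta$,

$$\ln2-H_b(\delta)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}\le x^2\ln2.$$

Hence $H_b(\delta)\ge(4\ln2)\delta(1-\delta)$, with equality at $\delta=1/2$. This gives $\gamma_{2,2}=1/(8\ln2)$.

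Finally, let $N\to\infty$. For the lower bound, take $p=(1-\delta,\delta,0,\dots,0)$ with $\delta=(N\ln N)^{-n}$. Then $S(p)^{-n}\sim\delta$ and $H(p)\sim n\delta\ln N$, and (17) applies.

For the upper bound, take independent $U_i$ and put $\delta_0=m!/N^n$. Then

$$\mathbb E\min_iU_i^n=\frac{n!\,N!}{(N+n)!}\le\frac{\delta_0}m.$$

The numerator in (11) is therefore at most $\delta'/m$, where $\delta'=\min\{\delta,\delta_0\}$. The function $\delta\max\{1,\ln(1/\delta)\}$ is increasing and is at most $H(p)$, so $H(p)\ge\delta'\ln(1/\delta_0)$. Thus

$$\gamma_{N,m}\le\frac1{m\ln(1/\delta_0)}\sim\frac1{mn\ln N}.\qquad∎$$

### D. Proof of Theorem 8

For arbitrary vectors $q_z\in\mathbb R^N$, the variance identity gives

$$I_Q\le\mathbb E\big[G(P)+\|P-q_Z\|_2^2\big]=\mathbb E\big[1-2\langle P,q_Z\rangle+\|q_Z\|_2^2\big],\tag{18}$$

with equality when $q_z$ is the posterior of cell $z$.

(a) Take as $q_z$ the rounded vector, with zeros outside the $t$ retained entries. There are at most $\binom Nt(g+1)^t$ such vectors.

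The rounding error of a retained entry is at most $\min\{1/(2g),p_i,1-p_i\}$. Its square is therefore at most $p_i(1-p_i)/g$. These squares sum to at most $G(p)/g$.

For the discarded entries, order $p_1\ge\dots\ge p_N$. We claim that

$$(4t-2)\sum_{i>t}p_i^2+\|p\|_2^2\le1.$$

The left side is convex. The extreme points of the ordered simplex are the uniform distributions on the first $k$ indices. The claim is immediate for $k\le t$. For $k>t$, it is equivalent to $(k-2t)(k-2t+1)\ge0$, which holds for all integers $k$. Hence $\sum_{i>t}p_i^2\le G(p)/(4t-2)$, and (18) proves (a).

(b) The upper limit follows from (a), since any fixed $g$ is eventually admissible.

For the lower limit, let $Y$ be a uniformly random set of $k=2t$ labels, and let $X$ be uniform on $Y$. Then $\mathbb EG(P)=1-1/(2t)$. Fix any quantizer, with cell posteriors $q_z$, and fix a small $\varepsilon>0$.

Call an index *heavy* for $z$ if its entry in $q_z$ exceeds $\varepsilon$. Each cell has at most $1/\varepsilon$ heavy indices. The probability that $Y$ contains $t+1$ heavy indices of some one cell is at most

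$$K\Big(\frac{k}{\varepsilon N}\Big)^{t+1}=o(1),$$

uniformly over quantizers. Outside this event, $q=q_Z$ satisfies

$$2\langle P,q\rangle-\|q\|_2^2\le\sum_{i\in Y}\Big(\frac{2q_i}k-q_i^2\Big)\le\frac t{k^2}+2\varepsilon.$$

Indeed, each heavy term is at most $1/k^2$, and each other term is at most $2\varepsilon/k$.

The integrand in (18) is nonnegative, so the equality case gives

$$I_Q\ge(1-o(1))\Big(1-\frac1{4t}-2\varepsilon\Big).$$

Dividing by $1-1/(2t)$ and letting $\varepsilon\to0$ gives the lower limit $(4t-1)/(4t-2)$. ∎

### E. Proof of Theorem 3

Let $n$ be large, $\lambda=n^3$ and $\eta=\lambda^{-2n}$. Every posterior has the form $(1-\delta,\delta)$. For $0\le j<2n$, observation $y_j$ has weight $\lambda^{-j}$ and error $\delta_j=\eta\lambda^{j-1}$. One more observation $y_*$ has weight $\eta$ and error $1/4$. The total weight lies in $[1,2]$, so normalization changes only constants.

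The weighted entropies of all the $y_j$ sum to at most

$$2n\,\frac\eta\lambda\,\big(1+(2n+1)\ln\lambda\big)=o(\eta).$$

The weighted entropy of $y_*$ is $\eta H_b(1/4)$. Hence $h=\Theta(\eta)$ and $L\sim6n\ln n$, so $n\sim L/(6\ln L)$.

For $0\le j\le n$, let $A_j=\{y_j,\dots,y_{2n-1},y_*\}$. Its weight lies in $[\lambda^{-j},2\lambda^{-j}]$, and its weight on label $2$ lies in $[\eta/4,\eta/2]$. Its mean error therefore lies in $[\eta\lambda^j/8,\eta\lambda^j/2]$, strictly between $\delta_j$ and $\delta_{j+1}$.

The only nonempty maximum likelihood cell is $A_0$. By concavity, $A_j$ has weighted impurity at least $\eta H_b(1/4)$, which exceeds that of every singleton $\{y_k\}$. By induction, greedy splitting selects $A_j$ and splits it into $\{y_j\}$ and $A_{j+1}$.

For $K\le L/(7\ln L)$, at most $n$ splits occur. Some $A_j$ with $j\le n$ therefore remains a cell. Its weighted impurity is at least

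$$\frac\eta4\ln\frac2{\eta\lambda^n}\ge\frac\eta4\,n\ln\lambda=\Omega(Lh).\qquad∎$$
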